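# Two lines of Fourier samples suffice for positive sums of translates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plonka and Wischerhoff showed that a positive combination of $N$ translates of a known bivariate function $\Phi$, with shifts in a known disc, can be reconstructed from $3N+1$ exact Fourier samples on three lines through the origin, the last line being chosen from the data. We give a shorter constructive proof, which uses only $2N+1$ of these samples. The second line is taken close to the first, and each shift is then found by rounding. As in the original proof, $\widehat\Phi$ must not vanish at the sampling points. We also reprove their recovery of a real spline of order $m$, with $N$ terms and simple knots in a known interval, from $N+m$ samples, and we show by Rolle's theorem that $N+\lceil m/2\rceil$ samples already give uniqueness.

**Key words.** sparse Fourier reconstruction, Prony method, adaptive sampling, splines with free knots

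**AMS Subject classifications.** 42A10, 42B10, 41A15, 41A63, 94A12

## 1 Introduction

In tomography and related imaging problems, an object is observed through values of its Fourier transform. If the object depends on finitely many parameters, one hopes to recover it from a comparable number of values. In one variable, the standard tool is Prony's method, also called the annihilating filter method, see Vetterli, Marziliano and Blu [12].

Plonka and Wischerhoff [10] applied this method to splines and to sums of translates. Their univariate results reduce to a single exponential sum. Their principal bivariate result, [10, Theorem 4.3], needs more, since a line of samples reveals only one projection of the shifts. It states that a sum of $N$ translates with positive coefficients, and with shifts in a known disc, is determined by $3N+1$ samples on the two axes and on a suitable third line. The proof finds the two coordinate projections, forms a grid of up to $N^2$ candidates, selects a direction that separates all candidates, finds a third projection, and matches it against the grid.

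Later work has mostly considered other sampling sets. Potts and Tasche [11] use several lines. Diederichs and Iske [4] disproved the conjecture from [10] that four predetermined lines suffice. Cuyt and Lee [3] allow complex coefficients, using shifted lines and further samples when projections collide. Diederichs, Kolountzakis and Papageorgiou [5] treat predetermined planar sets of $\mathcal O(N\log N)$ samples.

Here we prove the three-line theorem without the second axis, the candidate grid, the search for a separating direction, or the matching against the grid. The first axis yields the set $X$ of first coordinates of the shifts $(x_j,y_j)$. The hypothesis on the step size already bounds the $y_j$. So for an explicit small $\varepsilon>0$, the single number $x_j+\varepsilon y_j$ encodes both coordinates: the nearest point of $X$ is $x_j$, and the remainder is $\varepsilon y_j$. One further line supplies these numbers, and the sample count drops to $2N+1$. We state explicitly a non-vanishing condition on $\widehat\Phi$ that the proof in [10] also uses, and without which the theorem is false (Remark 4.2.1).

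Projection onto nearby directions is an existing idea. Kalai, Moitra and Valiant [8] used it for Gaussian mixtures. Closest to our argument is the work of Chen and Moitra [2, Section 4.2], who locate separated point sources from noisy data, with a certain probability of success, by solving univariate problems in two nearby random directions. Related two-direction results for lattices and model sets are due to Gardner and Gritzmann [6] and Huck [7]. What we add is the deterministic rounding step for the setting of [10]. The first direction is prescribed and may merge any number of shifts, and no separation bound is known in advance.

Section 2 proves the only fact about exponential sums that we need. Section 3 treats splines and univariate translates. Section 4 contains the new proof of the bivariate theorem and depends only on Section 2. Section 5 gives an example. We do not treat the extensions in [10] to derivatives of $\Phi$ and to tensor products. Throughout, the data are exact, and $\widehat f(\omega)=\int f(x)\,\mathrm e^{-\mathrm i\omega\cdot x}\,\mathrm dx$.

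## 2 The Prony method

Let

$$P(\omega)=\sum_{j=1}^{n}c_j\,\mathrm e^{-\mathrm i\omega T_j} \tag{2.1}$$

with distinct real $T_j$ and non-zero real $c_j$. The following lemma and its proof are classical, cf. [12] and [5, Theorem 2].

**Lemma 2.1** *Let $h>0$ and $N\ge1$ be given. If $n\le N$ and $|hT_j|<\pi$ for all $j$, then $n$ and the pairs $(T_j,c_j)$ can be computed from $P(\ell h)$, $\ell=0,\ldots,N$.*

**Proof:** Since $P(-\omega)=\overline{P(\omega)}$, we know $P(\ell h)$ for $|\ell|\le N$. The numbers $z_j:=\mathrm e^{-\mathrm ihT_j}$ are distinct and determine the $T_j$. Every polynomial $\Lambda(z)=\sum_{\ell=0}^N\lambda_\ell z^\ell$ satisfies

$$\sum_{\ell=0}^N\lambda_\ell\,P((\ell-k)h)=\sum_{j=1}^n c_j\,\Lambda(z_j)\,z_j^{-k},\qquad k=0,\ldots,N-1. \tag{2.2}$$

The Vandermonde matrix $(z_j^{-k})$ has rank $n$. Hence the left-hand sides, which are known linear forms in the $\lambda_\ell$, all vanish if and only if $\Lambda(z_j)=0$ for all $j$. The monic solution of least degree is therefore $\prod_{j=1}^n(z-z_j)$, which gives $n$ and the $z_j$. Then (2.2) with $\Lambda=1$ gives the $c_j$. ∎

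## 3 One-dimensional functions

### 3.1 Splines with free knots

For $m,N\ge1$, let

$$f(x)=\sum_{j=1}^N c_j\,B_j^m(x),\qquad c_j\in\mathbb R, \tag{3.1}$$

where $T_1<\ldots<T_{N+m}$ and $B_j^m$ is the B-spline of order $m$ with knots $T_j,\ldots,T_{j+m}$, see [1]. Thus $f$ vanishes outside $[T_1,T_{N+m}]$, is a polynomial of degree less than $m$ between knots, and belongs to $C^{m-2}$ if $m\ge2$. For $m=1$ it is a right-continuous step function.

If $a_j$ denotes the jump of $f^{(m-1)}$ at $T_j$, then $f^{(m)}=\sum_j a_j\,\delta(\cdot-T_j)$ as a distribution. Taking the Fourier transform, or integrating $m$ times, gives

$$(\mathrm i\omega)^m\widehat f(\omega)=\sum_{j=1}^{N+m}a_j\,\mathrm e^{-\mathrm i\omega T_j},\qquad f(x)=\sum_{j:\,T_j\le x}a_j\,\frac{(x-T_j)^{m-1}}{(m-1)!}. \tag{3.2}$$

**Theorem 3.1** ([10, Theorems 3.1 and 3.2]) *Let $h>0$. A spline (3.1) with $|hT_j|<\pi$ for all $j$ can be computed from $\widehat f(\ell h)$, $\ell=1,\ldots,N+m$.*

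**Proof:** The function $(\mathrm i\omega)^m\widehat f(\omega)$ vanishes at $0$, so it is known at $\ell h$ for $\ell=0,\ldots,N+m$. Lemma 2.1 gives all pairs $(T_j,a_j)$ with $a_j\ne0$, and the second formula in (3.2) gives $f$. ∎

This is the reduction used in [10, 12]. The closed formula for $f$ replaces the coefficient recursion of [10] and covers vanishing jumps at the same time. If only uniqueness is wanted, Rolle's theorem can replace Prony's method, and fewer samples are needed for $m\ge2$.

**Theorem 3.2** *Let $h>0$ and $K:=N+\lceil m/2\rceil$. Two splines of the form (3.1), with possibly different knots in $I:=(-\pi/h,\pi/h)$, are equal if their Fourier transforms agree at $\ell h$ for $\ell=1,\ldots,K$.*

**Proof:** Their difference $g$ satisfies $g^{(m)}=\sum_{j=1}^r b_j\,\delta(\cdot-t_j)$ with real $b_j$, distinct $t_j\in I$, and $r\le2(N+m)\le 2K+m=:D$. Let $Q$ be the $D$-dimensional real space spanned by

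$$1,\ x,\ \ldots,\ x^{m-1},\qquad \cos(\ell hx),\ \sin(\ell hx)\quad(\ell=1,\ldots,K).$$

The real function $g$ is orthogonal to these sines and cosines. Hence

$$\sum_{j=1}^r b_j\,q(t_j)=(-1)^m\int g(x)\,q^{(m)}(x)\,\mathrm dx=0\qquad\text{for all } q\in Q. \tag{3.3}$$

Suppose that $q\in Q$ has $D$ distinct zeros in $I$. By Rolle's theorem, $q^{(m-1)}$ has $2K+1$ distinct zeros in $I$. As a trigonometric polynomial of degree at most $K$ in $hx$, it vanishes identically. So $q$ is a polynomial of degree less than $m$ with $D$ zeros, that is, $q=0$.

Consequently, $Q$ interpolates arbitrary real values at any $D$ or fewer points of $I$. Taking $q(t_j)=b_j$ in (3.3) shows that all $b_j$ vanish. Thus $g$ is a polynomial with compact support, and $g=0$. ∎

**Remarks 3.3**

1. The zero count above is a standard technique for Chebyshev systems, see [9]. Unlike the proof of Theorem 3.1, it provides no algorithm.
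2. No set of $K'<K$ prescribed frequencies determines all these splines. For fixed knots, each $a_j$ is a non-zero linear form in $c_1,\ldots,c_N$. Hence the knots and coefficients for which all $a_j\neq0$ form a non-empty open subset of $\mathbb R^{2N+m}$, on which different parameters give different splines. The samples map this set continuously into $\mathbb R^{2K'}$. Since $2K'<2N+m$, invariance of domain shows that this map is not injective.

### 3.2 Sums of translates

**Theorem 3.4** (cf. [10, Theorem 3.4]) *Let $h>0$, and let $\Phi\in L^1(\mathbb R)$ be known, with $\widehat\Phi(\ell h)\ne0$ for $\ell=0,\ldots,N$. Then $f=\sum_{j=1}^Nc_j\Phi(\cdot-T_j)$, with real $c_j,T_j$ and $|hT_j|<\pi$, can be computed from $\widehat f(\ell h)$, $\ell=0,\ldots,N$.*

**Proof:** Apply Lemma 2.1 to the values $\widehat f(\ell h)/\widehat\Phi(\ell h)=\sum_jc_j\,\mathrm e^{-\mathrm i\ell hT_j}$. ∎

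## 4 Two-dimensional functions

Let $\Phi\in L^1(\mathbb R^2)$ be known, and consider

$$f(x,y)=\sum_{j=1}^N c_j\,\Phi(x-x_j,\,y-y_j),\qquad c_j>0,\quad \mathbf v_j:=(x_j,y_j)\in\mathbb R^2. \tag{4.1}$$

We may assume that the shifts $\mathbf v_j$ are distinct, since equal shifts can be merged and $N$ is used only as an upper bound. For every unit vector $\mathbf u$ and every $\omega\in\mathbb R$,

$$\widehat f(\omega\mathbf u)=\widehat\Phi(\omega\mathbf u)\sum_{j=1}^Nc_j\,\mathrm e^{-\mathrm i\omega\,\mathbf u\cdot\mathbf v_j}. \tag{4.2}$$

**Theorem 4.1** *Let $h>0$, and let $\widehat\Phi(\ell h,0)\ne0$ for $\ell=0,\ldots,N$. Let $f$ be of the form (4.1), with $c_j>0$ and $h\|\mathbf v_j\|_2<\pi$ for all $j$. Then all pairs $(\mathbf v_j,c_j)$, and hence $f$, can be uniquely recovered from the $2N+1$ samples*

$$\widehat f(0,0),\qquad \widehat f(\ell h,0),\qquad \widehat f(\ell h\cos\theta,\ \ell h\sin\theta),\qquad \ell=1,\ldots,N,$$

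*where $\theta\in(0,\frac\pi2)$ is chosen from the $N+1$ samples on the first axis.*

**Proof:** Since $|h\,\mathbf u\cdot\mathbf v_j|<\pi$, Lemma 2.1 applies to the sum in (4.2) once terms with equal frequencies are merged. No merged term cancels, because all $c_j>0$. For $\mathbf u=(1,0)$ we thus obtain the set $X:=\{x_1,\ldots,x_N\}$. Let $\Delta$ be the least distance between distinct points of $X$, with $\Delta:=1$ if $X$ has only one point.

Now take $\mathbf u=(\cos\theta,\sin\theta)$, where $\theta\in(0,\frac\pi2)$ is so small that

$$\varepsilon:=\tan\theta\le\frac{h\Delta}{2\pi} \tag{4.3}$$

and that $\widehat\Phi(\ell h\mathbf u)\neq0$ for $\ell=0,\ldots,N$. The latter is possible because $\widehat\Phi$ is continuous. Since $|y_j|<\pi/h$, the number $s_j:=x_j+\varepsilon y_j$ satisfies $|s_j-x_j|<\Delta/2$. Therefore

$$x_j\text{ is the unique point of }X\text{ nearest to }s_j,\qquad y_j=\frac{s_j-x_j}{\varepsilon}. \tag{4.4}$$

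In particular, distinct shifts have distinct frequencies $\mathbf u\cdot\mathbf v_j=s_j\cos\theta$. Lemma 2.1, applied on the second line, therefore gives the pairs $(s_j,c_j)$, and (4.4) turns them into the pairs $(\mathbf v_j,c_j)$.

Each step uses only $\Phi$, $h$, $N$ and the samples. So any function that satisfies the hypotheses and has the same samples equals $f$. ∎

With $\alpha:=\theta/\pi\in(0,\frac12)$, our samples are contained in the set

$$\{\widehat f(0,0),\ \widehat f(\ell h,0),\ \widehat f(0,\ell h),\ \widehat f(\cos(\alpha\pi)\ell h,\sin(\alpha\pi)\ell h):\ \ell=1,\ldots,N\}$$

of [10, Theorem 4.3]. That theorem follows, and its $N$ samples $\widehat f(0,\ell h)$ are not needed.

**Remarks 4.2**

1. The preprint version of [10] assumes that $|\widehat\Phi(\omega)|>C_0>0$ for $\|\omega\|_2<T$ and that $h\|\mathbf v_j\|_2<\min\{\pi,T\}$. Its proof then divides by $\widehat\Phi$ at all $3N+1$ sampling points. This is justified if, for example, $Nh<T$, but it does not follow from the printed assumptions. Indeed, let $\widehat\Phi$ be smooth, real and radial, equal to $1$ for $\|\omega\|_2\le1$ and to $0$ for $\|\omega\|_2\ge2$. Take $T=1$, $h=2$ and any shifts of norm less than $\frac12$. All samples except $\widehat f(0,0)=\sum_jc_j$ vanish, so recovery is impossible. A non-vanishing condition must therefore be understood in the original statement. Ours concerns only $N+1$ of the points used there. The same correction applies to Theorem 3.4.

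2. One line through the origin cannot suffice, because a small translation of $f$ perpendicular to that line changes none of the samples on it.

3. The formula for $y_j$ in (4.4) amplifies errors by $1/\varepsilon$. We make no claim about noisy data, for which the additional axis and the wider choice of angles in [10] may be preferable.

## 5 A worked example

We take the shifts and coefficients from [10, Table 3], where $\Phi$ is a Gaussian and three of the four shifts share their first coordinate. The step size $h=\pi/64$ is admissible. The first line gives $X=\{-34,34\}$, so $\Delta=68$, and (4.3) allows $\varepsilon=\frac12$. In exact arithmetic, the second line gives the first two columns below, and (4.4) gives the last two.

| $s_j$ | $c_j$ | nearest point $x_j\in X$ | $y_j=2(s_j-x_j)$ |
|---|---|---|---|
| $-31.5$ | $4$ | $-34$ | $5$ |
| $36.5$ | $3$ | $34$ | $5$ |
| $39$ | $2$ | $34$ | $10$ |
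| $39.125$ | $4$ | $34$ | $10.25$ |

The reconstruction uses 9 samples instead of 13.
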